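# Difference Rewards Raise the Optimal Approximation Ratio for Multi-Agent Coverage from 1/2 to 3/5

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether difference rewards tell a team anything that its shared reward does not. The two signals have the same expected stagewise policy gradient, and existing methods guarantee half of the optimum with either. We show that they differ on weighted coverage utilities, which include the standard sensing and tracking objectives. With polynomially many evaluations, the optimal approximation ratio is exactly $1/2$ from shared rewards and exactly $3/5$ from difference rewards. Independent bandit learners attain $3/5$, with sublinear dynamic regret in slowly varying open systems, when they all receive the team utility minus one quarter of the sum of the difference rewards. The matching impossibility results hold for all randomized algorithms making up to $2^{n^{1/4}}$ exact evaluations, where $n$ is the number of agents. Counterfactuals that remove $r$ agents achieve $1-1/\sum_{l=0}^{r+1}(1/l!)$, which is optimal among algorithms whose query count is subquadratic in the number of actions.

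## 1 Introduction

Teams of sensors or robots are usually trained from one of two signals. The *shared reward* is the utility of the executed joint action. The *difference reward* of an agent is the utility lost when that agent alone is removed. The second signal costs one counterfactual evaluation per agent.

Liu et al. [1] analyze this signal for monotone submodular utilities through the partition multilinear extension (PME), the expected utility of a factorized categorical policy. They show that difference rewards estimate its gradient, and they prove a $1/2$ guarantee for projected gradient ascent. However, the counterfactual term acts as a baseline, so the expected policy gradient is that of the shared reward. Moreover, for general submodular functions under a uniform matroid, Pedramfar and Aggarwal [3] prove that $1/2$ is optimal with or without leave-one-out evaluations. These results suggest that difference rewards can only reduce variance. Yet both benchmarks of [1] belong to the smaller class of weighted coverage functions. This leads to our question:

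*On coverage utilities, what is the best guarantee obtainable from the shared reward, and how much do difference rewards add to it?*

Two obstacles arise. First, any improvement must use difference rewards as something other than baselines. Second, the usual way to hide an optimum from a value oracle controls the signs of first and second differences only. A coverage function obeys sign constraints at every order, so hard instances need a different construction. Our contributions are as follows.

1. **Difference rewards achieve 3/5.** A common reward built from the sum of the difference rewards gives a $3/5$ guarantee for all second-order supermodular utilities, a class containing coverage. The learner needs only the $n+1$ evaluations per round already made by the SubMAPG method of [1] (Theorems 1 and 2).
2. **Both thresholds are exact.** On coverage utilities, no algorithm with polynomially many queries improves on $1/2$ from shared rewards, or on $3/5$ from difference rewards (Theorem 3). This is the main result. To our knowledge, it is the first separation between the approximation ratios that the two signals allow.
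3. **Deeper counterfactuals give a hierarchy.** Removing up to $r$ agents yields the ratios $1/2,\ 3/5,\ 5/8,\dots$, which converge to $1-1/e$. Each is optimal for subquadratically many queries (Theorem 4).

| Utility class | Shared reward | Difference rewards | Up to $r\ge2$ agents removed |
|---|---|---|---|
| Monotone submodular | $1/2$ | $1/2$ | $1/2$ |
| Second-order supermodular | $1/2$ | $\mathbf{3/5}$ | $\mathbf{3/5}$ |
| Weighted coverage | $\mathbf{1/2}$ | $\mathbf{3/5}$ | at least $\beta_r$ |

*Table 1: Optimal ratios with polynomially many queries, for fixed $r$. The first row is the partition-matroid analogue of [3]. The constant $\beta_r$ is defined in Section 3.2.*

**Related work.**
*Submodular coordination.* The factor $1/2$ for local search is classical [5], and it is the factor in [1] and its successor [2]. Continuous greedy [6] and MA-SPL [4] reach $1-1/e$, but they evaluate teams from which many agents are missing. The closest lower bound is [3], which builds on the symmetry-gap method [7] and concerns general submodular functions. We use the standard planted-solution argument from this literature. Its realization by coverage functions is new.

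*Reward design.* Difference rewards and counterfactual baselines are developed in [8, 9]. Gairing [10] and Filmus and Ward [11] obtain $1-1/e$ for explicitly given coverage functions by rewarding repeated coverage. The weights in Section 3.2 truncate Gairing's rule, and we claim no novelty for them or for their target-by-target analysis. Our point is that each truncation can be computed from counterfactuals of bounded depth and is then optimal. Möbius inversion of coverage values is also used in [12]. The notion of second-order supermodularity is from [13].

*Online learning.* Our learners use exponential weights with fixed share [14, 15]. Their regret is converted into a utility guarantee by a smoothness argument in the style of [16].

## 2 Problem Formulation: Coordination with Bounded Counterfactual Depth

**Agents and actions.** There are $n$ agents, each with at most $m$ actions. The ground set consists of agent-action pairs. A set is *feasible* if it contains at most one pair per agent, and it is a *joint action* if it contains exactly one. No null action is assumed to exist. For a joint action $A=\{a_1,\dots,a_n\}$, the set $A^{-J}$ omits the agents in $J$. We abbreviate $A^{-\{i\}}$ to $A^{-i}$ and $S\cup\{e\}$ to $S+e$.

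**Utilities.** Throughout, $F$ is normalized, monotone, and submodular, and $\mathrm{OPT}$ is its maximum over joint actions. Write $F(e\mid S)=F(S+e)-F(S)$, and define the *overlap*
$$\omega(a,e\mid S)=F(a\mid S)-F(a\mid S+e)\ge0,$$
which is symmetric in $a$ and $e$. The utility is *second-order supermodular* if $\omega(a,e\mid S)$ is nonincreasing in $S$. Equivalently, its third differences along distinct elements are nonnegative.

In a *coverage utility*, each pair covers a subset of finitely many nonnegatively weighted targets, and $F(S)$ is the weight covered by $S$. The overlap is then the weight covered by both $a$ and $e$ but not by $S$, so $F$ is second-order supermodular. The tracking objective of [1] is a coverage utility, because a maximum of nonnegative scores is a weighted sum of threshold indicators.

**Feedback.** A *depth-$r$ query* returns the exact value $F(S)$ of a feasible set with $|S|\ge n-r$. Depth zero gives the shared reward. Depth one also gives the difference rewards $D_i(A)=F(A)-F(A^{-i})$.

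**Problem 1.** For a given depth and utility class, find the supremum of all $\alpha$ for which an algorithm with polynomially many queries can always return a joint action of expected utility at least $\alpha\,\mathrm{OPT}$.

## 3 Shaped Team Rewards

Proofs for this section appear in Appendix A.

### 3.1 Definition and Key Properties

Call a function $\Phi$ on joint actions an *$\alpha$-guide* for $F$ if, for all joint actions $A$ and $O=\{o_1,\dots,o_n\}$,
$$\sum_{i=1}^n\big[\Phi(A^{-i}+o_i)-\Phi(A)\big]\ \ge\ \alpha F(O)-F(A).\tag{1}$$
Averaging (1) over independent product distributions for $A$ and $O$ gives a first-order inequality for the PME of $\Phi$. The analysis in [1] rests on the fact that $F/2$ is a $1/2$-guide.

**Definition 1 (Shaped Reward).** $\displaystyle R(A)=\tfrac45F(A)-\tfrac15\sum_iD_i(A).$

Submodularity gives $0\le\sum_iD_i\le F$, so $0\le R\le F$. On a coverage utility, $R$ pays $3/5$ of a target's weight if one agent covers it and $4/5$ if several do. The difference rewards thus serve to measure redundancy, and only their sum is needed.

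**Lemma 1 (Depth-One Guide).** *If $F$ is second-order supermodular, then $R$ is a $3/5$-guide for $F$.*

### 3.2 Deeper Counterfactuals

Define
$$E_r=\sum_{l=0}^{r+1}\frac1{l!},\qquad \beta_r=1-\frac1{E_r},\qquad \delta_l=\frac{(l-1)!}{E_r}\sum_{j=l}^{r+1}\frac1{j!}\quad(l\ge1).$$
Thus $\beta_0=1/2$, $\beta_1=3/5$, and $\beta_2=5/8$. For a coverage utility, let $\Phi_r(A)$ be the weighted sum over targets of $\delta_1+\dots+\delta_l$, where $l$ is the number of agents covering the target. Then $\Phi_0=F/2$ and $\Phi_1=R$.

**Lemma 2 (Depth-$r$ Guide).** *For a coverage utility, $\Phi_r$ is a $\beta_r$-guide with $0\le\Phi_r\le(r+1)F$. Each of its values is computable from at most $(n+1)^r$ depth-$r$ queries.*

## 4 Policy Learning with the Shaped Reward

We now allow an open system. In round $t\le T$, where $T\ge2$, at most $n$ agents are active. Agent $i$ has a fixed set of $m_i\le m$ actions. The active set and the stage utility $F_t=F_t(\cdot\,;s_t)\in[0,B]$ may depend on the whole past, but they are determined before the current actions are sampled. Let $R_t$ be the shaped reward of $F_t$.

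**Algorithm 1 (Shaped-Reward Policy Learning).** Given a step size $\eta>0$, do the following in each round.

1. Each newly arrived agent $i$ sets its distribution $x_{i,t}$ to be uniform.
2. The active agents independently sample $a_{i,t}\sim x_{i,t}$ and execute the joint action $A_t$.
3. The trainer evaluates $F_t(A_t)$ and each $F_t(A_t^{-i})$, then broadcasts $\ell_t=1-R_t(A_t)/B$.
4. Each active agent multiplies the probability of its sampled action by $\exp(-\eta\ell_t/x_{i,t}(a_{i,t}))$ and normalizes to obtain $v_{i,t+1}$. It then sets $x_{i,t+1}(a)=(1-1/T)\,v_{i,t+1}(a)+1/(m_iT)$.

No agent observes another agent's action, and no unplayed action is evaluated.

## 5 Main Results: Performance Guarantees and Matching Barriers

Theorems 1 and 2 are proved in Appendix B, and the remaining results in Appendix C.

### 5.1 Stagewise Approximation and Dynamic Regret

**Theorem 1 (Stagewise Approximation).** *Fix $r\ge0$ and let $0<\varepsilon<1$. For coverage utilities, a deterministic algorithm with $O(mn^{r+2}/\varepsilon)$ depth-$r$ queries achieves $(\beta_r-\varepsilon)\mathrm{OPT}$. For $r=1$, second-order supermodularity suffices. For $r=0$, submodularity suffices, as is classical.*

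Let $O_t$ be an optimal joint action for $F_t$, selected from the information available before $A_t$ is sampled. With $O_0=\emptyset$, put $\mathcal S_T=\mathbb E\sum_t|O_t\setminus O_{t-1}|$. This quantity counts arrivals and changes of optimal actions, and it plays the role of the path length in [1].

**Theorem 2 (Dynamic Regret Bound).** *If every $F_t$ is second-order supermodular, Algorithm 1 satisfies*
$$\sum_{t=1}^T\mathbb E\Big[\tfrac35F_t(O_t)-F_t(A_t)\Big]\le\frac{B\,\mathcal S_T\ln(emT)}{\eta}+\frac{\eta BnmT}{2}.$$
*Given an upper bound $\bar S\ge\mathcal S_T$, the best choice of $\eta$ gives regret at most $B\sqrt{2nmT\bar S\ln(emT)}$.*

As in [1], the benchmark is the stagewise optimum at the states actually visited.

### 5.2 Tight Thresholds

The following results allow adaptive queries, randomization, and unlimited computation.

**Theorem 3 (Barriers for Shared and Difference Rewards).** *Let $r\in\{0,1\}$ and $\varepsilon>0$. Let $n$ be sufficiently large and $m\ge n$. For every algorithm making at most $2^{n^{1/4}}$ depth-$r$ queries, there is a coverage utility on which its expected value is at most $(\beta_r+\varepsilon)\mathrm{OPT}$.*

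Together, Theorems 1 and 3 solve Problem 1 for both signals. The proof first builds a coverage utility on which one planted action is undetectable. It then adds targets of vanishing total weight that make up to $n^{1/4}$ planted actions undetectable, with exact equality of oracle answers.

**Corollary 1 (Online Separation).** *Let $r\in\{0,1\}$ and $\varepsilon,\gamma>0$. No learner making polynomially many depth-$r$ queries per round has $(\beta_r+\varepsilon)$-regret at most $B\,\mathrm{poly}(n,m)\,T^{1-\gamma}$ on all coverage utilities, even in a static environment.*

**Theorem 4 (Barrier at Every Depth).** *Fix $r\ge0$ and $\varepsilon>0$, and let $n$ be sufficiently large. If an algorithm makes at most $N$ depth-$r$ queries with $N+1\le\varepsilon m^2/n^2$, then on some coverage utility its expected value is at most $(\beta_r+\varepsilon)\mathrm{OPT}$.*

The algorithm of Theorem 1 is linear in $m$, so it has the optimal ratio among algorithms subquadratic in $m$. The last result completes Table 1. Its first half adapts the barrier of [3] to partition matroids.

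**Proposition 1 (Wider Classes).** *For every $\varepsilon>0$ there is $\theta>0$ such that the following holds for large $n$ and $m\ge n$. With $2^n$ queries of depth at most $\theta n$, no algorithm guarantees more than $1/2+\varepsilon$ on submodular utilities, or more than $3/5+\varepsilon$ on second-order supermodular utilities.*

## 6 Conclusion

On coverage utilities, difference rewards raise the optimal ratio from $1/2$ to $3/5$, and a single broadcast scalar captures the whole gain. Our hard instances use many actions per agent and up to $4^n$ targets. For depths $r\ge2$, the barrier is proved only for subquadratically many queries. Whether polynomially many queries can exceed $5/8$ at depth two remains open.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Put $\Psi(S)=4F(S)-\sum_{a\in S}F(a\mid S\setminus\{a\})$, so that $\Psi=5R$ on joint actions. For $e\notin S$,
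$$\Psi(S+e)-\Psi(S)=3F(e\mid S)+\sum_{a\in S}\omega(a,e\mid S\setminus\{a\}).\tag{2}$$
Write $c_1=\sum_iF(a_i\mid A^{-i})$ and $c_2=\sum_{i<j}\omega(a_i,a_j\mid A^{-\{i,j\}})$. The subscript $<i$ restricts a joint action to agents $1,\dots,i-1$.

**Removing the current actions.** By (2),
$$\sum_i\big[\Psi(A)-\Psi(A^{-i})\big]=3c_1+2c_2.\tag{3}$$
Telescoping and the monotonicity of overlaps give
$$F(a_i\mid A_{<i})-F(a_i\mid A^{-i})=\sum_{j>i}\omega(a_i,a_j\mid A_{<j}\setminus\{a_i\})\ge\sum_{j>i}\omega(a_i,a_j\mid A^{-\{i,j\}}).$$
Summing over $i$ yields $c_1+c_2\le F(A)$.

**Inserting the comparison actions.** We have $F(o_i\mid A^{-i})=F(o_i\mid A)+\omega(a_i,o_i\mid A^{-i})$, including when $o_i=a_i$. For $j\ne i$, we also have $\omega(a_j,o_i\mid A^{-\{i,j\}})\ge\omega(a_j,o_i\mid A^{-j})$. Hence (2) implies
$$\Psi(A^{-i}+o_i)-\Psi(A^{-i})\ge3F(o_i\mid A)+\sum_{j=1}^n\omega(a_j,o_i\mid A^{-j}).$$
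For each $j$,
$$\sum_i\omega(a_j,o_i\mid A^{-j})\ge\sum_i\omega(a_j,o_i\mid A^{-j}\cup O_{<i})=F(a_j\mid A^{-j})-F(a_j\mid A^{-j}\cup O).$$
Submodularity gives
$$\sum_iF(o_i\mid A)\ge F(A\cup O)-F(A),\qquad \sum_jF(a_j\mid A^{-j}\cup O)\le F(A\cup O)-F(O).$$
Combining these estimates and using $F(A\cup O)\ge F(O)$, we obtain
$$\sum_i\big[\Psi(A^{-i}+o_i)-\Psi(A^{-i})\big]\ge3F(O)-3F(A)+c_1.$$
Subtracting (3) leaves at least $3F(O)-3F(A)-2(c_1+c_2)\ge3F(O)-5F(A)$. Divide by five. ∎

### A.2 Proof of Lemma 2

We have $\delta_1=\beta_r$ and $\delta_l=0$ for $l>r+1$, which gives the bound on $\Phi_r$ once $\delta_l$ is known to be nonincreasing. This follows from
$$E_r\delta_l=\sum_{s=0}^{r+1-l}\frac1{l(l+1)\cdots(l+s)}.$$
Moreover, $l\delta_l-\delta_{l+1}$ equals $1-\beta_r$ for $1\le l\le r+1$, and it is zero afterwards.

It suffices to verify (1) for one target of unit weight. Suppose $l$ agents cover it under $A$, $k$ cover it under $O$, and $b$ do both. If $l=0$, the left side of (1) is $k\beta_r$, which suffices. If $l\ge1$, the left side is
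$$(k-b)\delta_{l+1}-(l-b)\delta_l\ge k\delta_{l+1}-l\delta_l.$$
For $k\ge1$, this is at least $\beta_r-1$. For $k=0$, it is at least $\beta_r-1-\delta_{l+1}\ge-1$. Thus (1) holds.

Let $c_I$ be the weight of the targets whose set of covering agents under $A$ is exactly $I$. Then
$$F(A)-F(A^{-J})=\sum_{\emptyset\ne I\subseteq J}c_I.$$
By Möbius inversion, the values $F(A^{-J})$ with $|J|\le r$ determine every $c_I$ with $1\le|I|\le r$. All other covered targets receive the same coefficient $\delta_1+\dots+\delta_{r+1}$, and their total weight is $F(A)-\sum_{1\le|I|\le r}c_I$. ∎

## Appendix B: Proofs for Section 5.1

### B.1 Proof of Theorem 1

Let $\Phi$ be the appropriate guide: $\Phi_r$, $R$, or $F/2$. Start at any joint action. Repeatedly move to the best joint action for $\Phi$ among those differing in at most one agent. After $\lceil(r+1)n/\varepsilon\rceil$ steps, return the visited joint action with the largest $F$.

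If every visited value were below $(\beta_r-\varepsilon)\mathrm{OPT}$, then by (1) each step would increase $\Phi$ by more than $\varepsilon\,\mathrm{OPT}/n$. This contradicts $0\le\Phi\le(r+1)\mathrm{OPT}$. Each step evaluates $\Phi$ at most $nm$ times, which gives the query bound. ∎

### B.2 Proof of Theorem 2

Fix an agent $i$ and omit its index from $x$ and $v$. Let $o_t$ be its action in $O_t$, and set $\hat\ell_t(a)=\ell_t\mathbf 1[a=a_{i,t}]/x_t(a)$. The inequalities $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and $\ln u\le u-1$ give
$$\langle x_t,\hat\ell_t\rangle-\hat\ell_t(o_t)\le\frac1\eta\ln\frac{v_{t+1}(o_t)}{x_t(o_t)}+\frac\eta2\sum_ax_t(a)\hat\ell_t(a)^2.\tag{4}$$

Sum the logarithms over a maximal interval of activity. The endpoint terms contribute at most $\ln m$, and the other terms regroup as $\ln[v_{t+1}(o_t)/x_{t+1}(o_{t+1})]$. Such a term is at most $\ln(mT)$ if $o_t\ne o_{t+1}$. Otherwise it is at most $-\ln(1-1/T)\le1/(T-1)$. The interval therefore contributes at most $\ln(emT)$ for the arrival and for each switch.

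Condition on the past, on $F_t$, and on $A_t^{-i}$. Then $o_t$ is fixed and $a_{i,t}\sim x_t$. The left side of (4) consequently has the same expectation as
$$\big[R_t(A_t^{-i}+o_t)-R_t(A_t)\big]/B,$$
while the quadratic sum has expectation at most $m$. Sum over all agents and rounds, and apply Lemma 1. ∎

## Appendix C: Proofs for Section 5.2

Every agent now has exactly $m$ actions, and $O$ is a planted joint action. For a feasible set $S$, let $X$ be the set of agents playing their planted action and $Y$ the set of absent agents. Write
$$p=|X|,\qquad q=|Y|,\qquad\tau=p/n,\qquad w=1-\tau,\qquad z=q/n.$$

### C.1 Hiding the Planted Actions

**Lemma 3.** *Let $\{F_O\}$ be a family of utilities, and let $V$ be a function independent of $O$. Suppose $F_O(S)=V(q)$ whenever $p\le K$ and $q\le r$, and suppose $V(0)\le\alpha F_O(O)$. Then every algorithm with at most $N$ depth-$r$ queries has, for some $O$, expected approximation ratio at most*
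$$\alpha+(N+1)\frac{(n/m)^{K+1}}{(K+1)!}.$$

*Proof.* Choose $O$ uniformly and fix the algorithm's random bits. Run the algorithm against the oracle $S\mapsto V(q)$. Its queries and its output joint action are then at most $N+1$ feasible sets independent of $O$. Each has $p>K$ with probability at most $\binom n{K+1}m^{-K-1}$. If none does, the run against $F_O$ is identical and returns value $V(0)$. Otherwise the ratio is at most one. Average over $O$ and the random bits. ∎

### C.2 The Core Instance and Proof of Theorem 4

For $I,J\subseteq[n]$, a *target of type $(I,J)$* is covered by the planted action of each agent in $I$ and by every non-planted action of each agent in $J$. A feasible set misses this target exactly when
$$I\cap X=\emptyset\quad\text{and}\quad J\subseteq X\cup Y.$$
A *design* $\mu$ assigns nonnegative weights to the types. Let $|\mu|$ be its total weight and $M_\mu(X,Y)$ the weight missed. For each $O$, the design defines a coverage utility whose value on feasible sets is $|\mu|-M_\mu$.

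The *core design* $\mu_r$ gives weight $n^{-1}(n-1)^{-|J|}$ to each type $(\{i\},J)$ with $|J|\le r+1$. Put
$$h(j)=\sum_{l=0}^{r+1}\binom jl(n-1)^{-l}.$$
Then
$$M_{\mu_r}=w\,h(p+q),\qquad |\mu_r|=h(n)\longrightarrow E_r\quad(n\to\infty).\tag{5}$$
The planted joint action covers every core target.

For $0\le j\le r+1$, the binomial theorem gives $h(j)=(n/(n-1))^j$. Hence $M_{\mu_r}=(n/(n-1))^q$ whenever $p\le1$ and $q\le r$. Lemma 3 applies with $K=1$ and $\alpha=1-1/h(n)$, and its error term is at most $\varepsilon/2$. Since $\alpha\to\beta_r$, Theorem 4 follows. ∎

### C.3 An Interpolation Lemma

In this subsection $w$ is a complex variable. For a power series $g(w)=\sum_kg_kw^k$, put $\|g\|_d=\sum_k(1+k)^d|g_k|$. This norm is submultiplicative, because $1+j+k\le(1+j)(1+k)$.

**Lemma 4.** *Fix $d\in\{1,2\}$, a real polynomial $P$, and $\varepsilon>0$. Let $K=\lceil n^{1/4}\rceil$. For all large $n$, some real power series $g$ with $\|g\|_d\le\varepsilon$ agrees with $(1-w)^{d+1}P(w)$ at the nodes $w_p=1-p/n$, $0\le p\le K$.*

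*Proof.* By submultiplicativity, we may assume $P=1$. For $\gamma>0$ and $|w|<1$, set
$$\tau=1-w,\qquad\zeta=\gamma\tau^{-1/2},\qquad g_\gamma(w)=\tau^{d+1}(1-e^{-\zeta}),$$
using the principal square root. The function $g_\gamma$ is analytic with real Taylor coefficients, and $|\arg\zeta|<\pi/4$. Below, $C$ denotes constants depending only on $d$.

**The norm is small.** Since $\tau\,d\zeta/d\tau=-\zeta/2$, induction gives polynomials $P_j$, independent of $\gamma$, with
$$\frac{d^jg_\gamma}{d\tau^j}=\tau^{d+1-j}\big[P_j(0)-P_j(\zeta)e^{-\zeta}\big].$$
The bracket is an entire function of $\zeta$ that vanishes at zero and is bounded on the sector $|\arg\zeta|\le\pi/4$. Its modulus there is thus at most $C|\zeta|^{1/2}$. Consequently,
$$|g_\gamma^{(j)}(w)|\le C\sqrt\gamma\,|1-w|^{-1/4}\qquad(0\le j\le d+1).$$
The averages of $|1-w|^{-1/2}$ over circles $|w|=\rho<1$ are uniformly bounded, since $|1-\rho e^{\mathrm i\vartheta}|\ge|\vartheta|/\pi$ for $|\vartheta|\le\pi$. Parseval's identity for $j=0$ and $j=d+1$ therefore yields
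$$\sum_k(1+k)^{2d+2}|(g_\gamma)_k|^2\le C\gamma.$$
By Cauchy–Schwarz, $\|g_\gamma\|_d\le C\sqrt\gamma$. Fix $\gamma$, independently of $n$, so that this is at most $\varepsilon/2$. The series converges absolutely at $w=1$, where its value is zero by continuity.

**The interpolation can be made exact.** At every node, $g_\gamma$ differs from $(1-w)^{d+1}$ by at most $e^{-\gamma\sqrt{n/K}}$. Each Lagrange basis polynomial is a product of $K$ factors $(w-w_j)/(w_p-w_j)$, each of norm at most $5n$. The polynomial interpolating the errors thus has norm at most
$$(K+1)(5n)^Ke^{-\gamma\sqrt{n/K}}.$$
This tends to zero, because $K\ln(5n)=O(n^{1/4}\ln n)$ while $\sqrt{n/K}\sim n^{3/8}$. Add that polynomial to $g_\gamma$. ∎

### C.4 Proof of Theorem 3

Let $K=\lceil n^{1/4}\rceil$, and restrict attention to pairs $(X,Y)$ with $p\le K$ and $q\le1$. For a function $G$ on this domain, define
$$\operatorname{cost}(G)=\inf\{|\mu|:\ M_\mu-G\text{ depends only on }q\}.$$
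Cost is positively homogeneous and countably subadditive, since designs can be added. Functions of $q$ have cost zero. Call $G$ *negligible* if its cost tends to zero as $n\to\infty$. We will show that the negative of the core's missed weight is negligible.

**Step 1: elementary designs.** Let $I_k$ be the set obtained from $k$ independent uniform draws of an agent. Let $i$ and $j$ be two further independent uniform agents. The following distributions over types are designs of total weight at most one.

| Random type | Missed weight |
|---|---|
| $(I_k,\emptyset)$ | $w^k$ |
| $(I_k,\{j\})$ | $(\tau+z)w^k$ |
| $(I_k\cup\{i\},\{i\})$ | $zw^k$ |
| $(I_k\cup\{i\},\{i,j\})$, discarded if $i=j$ | $z\tau w^k$ |

In the last two rows, missing the target forces $i\in Y$. In the last row, $q\le1$ then forces $j\in X$.

**Step 2: coefficients of either sign.** We use the identity $1-w^k=\tau\sum_{s<k}w^s$. Multiplying it by $z$ and using the fourth row gives $\operatorname{cost}(-zw^k)\le k$. The second row then gives $\operatorname{cost}(\tau w^k)\le k+1$. Applying the identity again gives $\operatorname{cost}(-w^k)\le k(k+1)/2$. With the first and third rows, we conclude that every real power series $g$ satisfies
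$$\operatorname{cost}(g(w))\le\|g\|_2,\qquad\operatorname{cost}(z\,g(w))\le\|g\|_1.\tag{6}$$

**Step 3: negligible functions.** Each of the following is negligible.

(a) Any $P_n(w)+zQ_n(w)$, where the polynomials have bounded degree and coefficients tending to zero. This follows from (6).

(b) The functions $\tau^3P(w)$ and $z\tau^2P(w)$, for any fixed real polynomial $P$. This follows from (6) and Lemma 4, with $d=2$ and $d=1$ respectively.

(c) The function $\tau^2$. Indeed, for each fixed integer $L\ge2$, the binomial expansion gives a polynomial $Q_L$ with
$$\binom L2\tau^2=w^L+L\tau-1+\tau^3Q_L(w).$$
Both $w^L$ and $\tau$ have cost at most one. By (b), $\limsup_n\operatorname{cost}(\tau^2)\le(L+1)/\binom L2$. Now let $L\to\infty$.

**Step 4: flattening the core.** For $r=0$, only $q=0$ is relevant, and (5) gives
$$M_{\mu_0}=w\Big(1+\frac p{n-1}\Big)=1-\tau^2+\text{a term of form (a)}.$$
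For $r=1$ and $q\le1$, we have $\binom{p+q}2=\binom p2+pq$. Therefore
$$\begin{aligned}M_{\mu_1}&=w\Big[1+\frac p{n-1}+\frac{p(p-1)}{2(n-1)^2}\Big]+qw\Big[\frac1{n-1}+\frac p{(n-1)^2}\Big]\\&=1+z-\tfrac12\tau^2-\tfrac12\tau^3-z\tau^2+\text{a term of form (a)}.\end{aligned}$$
By Step 3, the negative of each displayed expression is negligible. So for $r\in\{0,1\}$ there is a design $\nu$ with $|\nu|=o(1)$ such that $M_{\mu_r+\nu}$ depends only on $q$ whenever $p\le K$ and $q\le r$.

**Step 5: the value gap.** Let $F_O$ be the coverage utility of $\mu_r+\nu$. On the above domain it equals a function $V(q)$ independent of $O$. Since $M_{\mu_r}(\emptyset,\emptyset)=1$,
$$V(0)\le h(n)-1+|\nu|,\qquad F_O(O)\ge h(n).$$
Lemma 3 applies with $\alpha=1-(1-|\nu|)/h(n)$, which tends to $\beta_r$. For $m\ge n$ and $N\le2^{n^{1/4}}$, its error term is at most $(2^K+1)/(K+1)!$, which tends to zero. ∎

### C.5 Proof of Corollary 1

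Take $m=n$. For large $n$, the utilities in C.4 have $\mathrm{OPT}\ge1$ and are bounded by $B=3$. Run the supposed learner for polynomially many rounds, enough to make its average regret at most $\varepsilon/2$. Return a uniformly chosen executed joint action. This achieves ratio $\beta_r+\varepsilon/2$ with polynomially many queries, contradicting Theorem 3. ∎

### C.6 Proof of Proposition 1

Let $k=2$ for submodular utilities and $k=3$ for second-order supermodular utilities. Fix $0<\theta<1/2$.

Define $H(u)=e^u$ for $u\le2\theta$, and continue it by its Taylor polynomial of degree $k-1$ at $2\theta$. Its derivatives of orders $0,\dots,k-1$ are positive, and the last of them is nondecreasing. Its differences of orders $0,\dots,k$ are therefore nonnegative.

Define $\psi(u)=e^{-u}$ for $u\le\theta$, and $\psi(u)=e^{-\theta}(1+\theta-u)$ for $\theta\le u\le1$. This function is positive, decreasing, and convex, and $\psi''$ is nonincreasing. Its difference of order $j\le3$ thus has sign $(-1)^j$ or vanishes.

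For arbitrary subsets $S$ of the ground set, put
$$F_O(S)=H(1)-H\Big(1-\frac{|S\setminus O|}n\Big)\,\psi\Big(\frac{|S\cap O|}n\Big).$$
This function is normalized. Each of its mixed differences is the negative of a product of differences of the two factors. A difference of order $1\le j\le k$ therefore has sign $(-1)^{j+1}$ or vanishes, so $F_O$ belongs to the required class.

For feasible $S$ with $p,q\le\theta n$, we have
$$F_O(S)=H(1)-e^{(p+q)/n}e^{-p/n}=H(1)-e^{q/n}.$$
Also, $F_O(O)\ge(1-\theta)H(1)$. Apply Lemma 3 with $K=r=\lfloor\theta n\rfloor$ and
$$\alpha=\frac{H(1)-1}{(1-\theta)H(1)}.$$
For $N\le2^n$, the error term vanishes as $n\to\infty$. As $\theta\to0$, $H(1)$ tends to $2$ for $k=2$ and to $5/2$ for $k=3$. Hence $\alpha$ tends to $1/2$ and $3/5$, respectively. ∎
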